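\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sampling theorem and near-optimal finite interpolation formulae for non-vanishing signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives an explicit interpolation formula for bounded, possibly non-decaying, band-limited signals sampled on an arbitrary finite set. Suppose that signals of unit amplitude can be recovered between the extreme sampling points with a worst-case error below $1/2$. Then, at each point of an interval containing the samples, the error of the formula is at most twice the minimax error. A second formula is optimal up to a factor $1+O(\nu^{-1/3})$ at points with $\nu\ge1$ samples on each side. For bandwidth $\Omega<\pi$ and samples at $-n+1,\dots,n$, the minimax error at $t\in(0,1)$ is asymptotic to $\sin(\pi t)\tan^{2n}(\Omega/4)$. Exact asymptotics are also found for prediction from past integer samples.
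\end{abstract}

\section{Introduction}
Recovery of a continuous time signal from its samples requires some restriction on the signal, most often a bound on its spectrum. For a signal $x\in L_2(\R)\cap C(\R)$ with spectrum in $[-\pi,\pi]$, the Whittaker--Shannon--Kotelnikov formula reads
\begin{equation}\label{Shan}
x(t)=\sum_{k\in\ZZ}\sinc(t-k)\,x(k),\qquad \sinc u:=\frac{\sin\pi u}{\pi u}.
\end{equation}
This series may diverge if $x$ is merely bounded. For bounded signals with spectrum in $[-\Omega,\Omega]$, $\Omega<\pi$, Dokuchaev \cite{D1} obtained an exact formula with coefficients of order $k^{-2}$, and later treated signals of polynomial growth \cite{D2}. Related series are known from the theory around Cartwright's theorem; see \cite{Boas}, Chapter 10. If $2n$ samples are retained, the decay $k^{-2}$ guarantees an error of order $1/n$.

Much faster convergence is possible with coefficients that depend on $n$. The windows of Knab \cite{Knab} and of Kircheis, Potts and Tasche \cite{KPT} give the exponential factor $e^{-(\pi-\Omega)n}$. The same factor was obtained for certain nonuniform samples in \cite{Selva,JCC}. Chen and Zhang \cite{CZ} recently found windows with a better exponent.

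The closest work is that of Huang and Zhang \cite{HZ}, which continues \cite{MXZ,Landau}. For signals of unit \emph{energy} sampled at consecutive integers, they determined the minimax uniform error on $[0,1]$ up to absolute constant factors. It is of order $n^{-1/2}\tan^{2n+1/2}(\Omega/4)$ for the samples at $-n+1,\dots,n$, and of order $\sqrt\Omega\,\sin^N(\Omega/2)$ for $N$ past samples. Thus the bases $\tan(\Omega/4)$ and $\sin(\Omega/2)$ that appear below are not new. Their proofs use polynomial approximation in the frequency domain, which relies on equal spacing. They ask whether a numerically stable windowed version of (\ref{Shan}) can attain the optimal order.

The purpose of this paper is to find the minimax error itself for the bounded signals of \cite{D1}, pointwise in time and for arbitrary sampling points, together with formulae that approach it. Theorem \ref{ThM} in Section \ref{SecM} determines this error within a factor $2$, and within a factor tending to $1$ when there are many samples on both sides. Its one assumption, $M\le1$, can fail only if every method has an error of at least $1/2$ somewhere between the samples. Corollaries \ref{cor1} and \ref{cor2} give asymptotics with exact constants for integer samples. Corollary \ref{cor1} also gives a uniformly bounded window of optimal order for signals of finite energy. Corollary \ref{cor3} is a sampling theorem for irregular sequences. Section \ref{SecE} contains numerical illustrations, and Sections \ref{SecB} and \ref{SecP} contain the tools and the proofs.

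Several ideas are borrowed. Recovery by means of Blaschke products is classical for bounded analytic functions \cite{Osip}. Our choice of the interval is an analog of the Mhaskar--Rakhmanov--Saff numbers \cite{MS}. The constant $1/2$ corresponds to the factor $2$ in the asymptotics for weighted Chebyshev polynomials \cite{LS}. Replacing a continuous distribution of zeros by a discrete one is a standard method \cite{Totik,Rakh}. What is added here is that this replacement obeys inequalities with the sharp constant, for irregular sampling points and without passing to a limit. The reason is a logarithmic convexity property (Lemmas \ref{lemPhase} and \ref{lemQ}).

\section{The main result: interpolation formulae and their optimality}\label{SecM}
\subsection*{Some notations}
Let $\Omega>0$ and $\|x\|:=\sup_{t\in\R}|x(t)|$. We denote by $\B_\Omega$ the space of entire functions of exponential type at most $\Omega$ that are bounded on $\R$. They satisfy $|x(z)|\le\|x\|e^{\Omega|\im z|}$; see \cite{Boas}, Chapter 6.

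This is the class of continuous signals considered in \cite{D1}, namely the bounded signals that annihilate every $y\in L_1(\R)$ whose Fourier transform vanishes on $(-\Omega,\Omega)$. Indeed, such a signal belongs to $\B_\Omega$ by the Paley--Wiener--Schwartz theorem. Conversely, if $x\in\B_\Omega$ and $0<\kappa<1$, then $x(\kappa\,\cdot)$ has its spectrum inside $(-\Omega,\Omega)$ and annihilates these $y$, and we may let $\kappa\to1$.

Let sampling points $\lambda_1<\dots<\lambda_N$ be given. The \emph{minimax error} at $t\in\R$ is
\[
\rho(t):=\inf_{A}\ \sup_{x\in\B_\Omega,\ \|x\|\le1}\bigl|x(t)-A(x(\lambda_1),\dots,x(\lambda_N))\bigr|,
\]
where the infimum is over all mappings $A:\C^N\to\C$, linear or not.

Let $(a,b)$ be a bounded interval containing the sampling points. Put $t_0=(a+b)/2$, $r=(b-a)/2$, $S=\R\setminus(a,b)$ and $D=\C\setminus S$. For $z\in D$, using principal square roots, let
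\[
R(z)=\sqrt{(z-a)(b-z)},\qquad w(z)=\sqrt{\frac{z-a}{b-z}},\qquad
\Phi(z)=e^{\Omega R(z)}\prod_{k=1}^N\frac{w(z)-w(\lambda_k)}{w(z)+w(\lambda_k)}.
\]
For $s\in S$, the values $R(s)$ and $\Phi(s)$ are the limits from the upper half-plane; note that $|\Phi(s)|=1$. For $t\in(a,b)$ and $s\in S$, let
\begin{equation}\label{ck}
c_k(t)=\frac{\Phi(t)R(t)}{\Phi'(\lambda_k)R(\lambda_k)(t-\lambda_k)},\qquad
h_t(s)=\frac{R(t)}{\pi|s-t|\,|R(s)|}.
\end{equation}
By continuity, $c_k(\lambda_k)=1$, and $c_k(\lambda_l)=0$ for $l\ne k$.

\begin{definition}
The interval $(a,b)$ is called balanced if
\begin{equation}\label{bal}
\sum_{k=1}^N\frac1{R(\lambda_k)}=\Omega,\qquad \sum_{k=1}^N\frac{\lambda_k-t_0}{R(\lambda_k)}=0.
\end{equation}
\end{definition}

There is exactly one balanced interval (Lemma \ref{lemBal}). For this interval, put
\[
M=\max_{\lambda_1\le t\le\lambda_N}|\Phi(t)|,\qquad
v(s)=\sum_{k=1}^N\frac{|R(s)|}{R(\lambda_k)\,|s-\lambda_k|},\quad s\in S.
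\]
For $\sigma\ge0$, define $\xi_+(\sigma)\ge b$ and $\xi_-(\sigma)\le a$ by
$\int_b^{\xi_+(\sigma)}v\,ds=\int_{\xi_-(\sigma)}^a v\,ds=\pi\sigma$. The coefficients of the second formula are
\begin{equation}\label{ckstar}
c_k^*(t)=\prod_{l\ne k}\frac{t-\lambda_l}{\lambda_k-\lambda_l}\ \prod_{j=0}^\infty
\frac{(t-\xi_+(j))(t-\xi_-(j))}{(\lambda_k-\xi_+(j))(\lambda_k-\xi_-(j))}.
\end{equation}
Finally, for $t\in(a,b)$, let
\[
\nu(t)=\min\Bigl\{\sum_{k}\min\Bigl(1,\frac{b-t}{b-\lambda_k}\Bigr)^{3/2},\
\sum_{k}\min\Bigl(1,\frac{t-a}{\lambda_k-a}\Bigr)^{3/2}\Bigr\}.
\]
If there are at least $n$ sampling points on each side of $t$, then $\nu(t)\ge n$.

\begin{theorem}\label{ThM}
Let $\Omega>0$ and $\lambda_1<\dots<\lambda_N$ be arbitrary. In (i), $(a,b)$ is any bounded interval containing the sampling points. In (ii)--(iv), it is the balanced interval.
\begin{enumerate}
\item For any $x\in\B_\Omega$ and $t\in(a,b)$,
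\begin{equation}\label{main}
x(t)=\sum_{k=1}^Nc_k(t)x(\lambda_k)+\Phi(t)\int_S x(s)\re\Phi(s)\,h_t(s)\,ds,
\end{equation}
and the modulus of the last term is at most $|\Phi(t)|\,\|x\|$.
\item If $M\le1$, then
\[
\tfrac12|\Phi(t)|\le\rho(t)\le|\Phi(t)|\qquad\text{for all }t\in\R.
\]
\item If $M\le1$, $t\in(a,b)$ and $\nu=\nu(t)\ge1$, then, for any $x\in\B_\Omega$,
\begin{align}
\Bigl|x(t)-\sum_kc_k(t)x(\lambda_k)\Bigr|&\le\Bigl(\frac2\pi+4\nu^{-1/3}\Bigr)|\Phi(t)|\,\|x\|,\label{e1}\\
\Bigl|x(t)-\sum_kc^*_k(t)x(\lambda_k)\Bigr|&\le\Bigl(\frac12+7\nu^{-1/3}\Bigr)|\Phi(t)|\,\|x\|.\label{e2}
\end{align}
\item If $M>1$, then $\rho(t)\ge1/2$ for some $t\in[\lambda_1,\lambda_N]$.
\end{enumerate}
\end{theorem}

In particular, under the assumptions of (iii),
\begin{equation}\label{sharp}
1\le\frac{2\rho(t)}{|\Phi(t)|}\le1+14\,\nu(t)^{-1/3},\qquad t\ne\lambda_1,\dots,\lambda_N.
\end{equation}
Statement (ii) also identifies the horizon of extrapolation: if $M\le1$, then no method has an error below $1/2$ at any point outside $(a,b)$.

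\begin{corollary}\label{cor1}
Let $0<\Omega<\pi$, $n\ge1$ and $t\in[0,1]$. Let the sampling points be $k=-n+1,\dots,n$, and let the coefficients be indexed by these $k$.
\begin{enumerate}
\item Select $t_0=1/2$ and $r=n/\sin(\Omega/2)$. Then, for any $x\in\B_\Omega$,
\[
\Bigl|x(t)-\sum_kc_k(t)x(k)\Bigr|\le2\tan^{2n}(\Omega/4)\,\|x\|,
\]
\[
|c_k(t)|\le\frac{15\,|\sinc(t-k)|}{\cos(\Omega/2)}\exp\Bigl(-\frac{k(k-1)}n\cos\frac\Omega2\Bigr).
\]
\item For the same interval, let $\tilde c_k(t)=c_k(t)R(k)/R(t)$. Then $|\tilde c_k(t)|\le15|\sinc(t-k)|$, and, for any $x\in\B_\Omega\cap L_2(\R)$,
\[
\Bigl|x(t)-\sum_k\tilde c_k(t)x(k)\Bigr|\le\frac{3}{2\sqrt n}\tan^{2n+1/2}(\Omega/4)\,\|x\|_{L_2(\R)}.
\]
\item For fixed $\Omega$, uniformly in $t\in[0,1]$ as $n\to\infty$,
\[
\rho(t)=\sin(\pi t)\,\tan^{2n}(\Omega/4)\,\bigl(1+O(n^{-1/3})\bigr).
\]
\end{enumerate}
\end{corollary}

The numbers $t-k$ determine $t\in(0,1)$ and $k$. Hence the formula in (ii) is the series (\ref{Shan}) with a window supported on $[-n,n]$ and bounded by $15$. This answers the question of \cite{HZ} quoted above, if stability is understood as a bound for the window that is uniform in $n$ and $\Omega$.

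Corollary 2.3 in \cite{D1} states that a one-sided sample determines the signal. The next result gives the exact speed of this recovery.

\begin{corollary}\label{cor2}
Let $0<\Omega<\pi$ and $t>0$ be fixed, and let the sampling points be $-N+1,\dots,0$. Then, as $N\to\infty$,
\[
\rho(t)=\frac{\sqrt{\pi/2}}{\Gamma(t)}\Bigl(N\cos^2\frac\Omega2\Bigr)^{t-1/2}\sin^N\frac\Omega2\ \bigl(1+O(N^{-1/3})\bigr).
\]
\end{corollary}

In Corollaries \ref{cor1}(iii) and \ref{cor2}, the asymptotics are attained by the coefficients (\ref{ckstar}). The last corollary needs neither separation of the sampling points nor a bound on the gaps between them.

\begin{corollary}\label{cor3}
Let $0<\Omega<\pi$, and let $\{\lambda_k\}_{k\in\ZZ}$ be a strictly increasing sequence with $\lambda_k/k\to1$ as $|k|\to\infty$. Let $c_{k,n}$, $\Phi_n$ and $\rho_n$ correspond to $\lambda_{-n+1},\dots,\lambda_n$ and their balanced interval. Then, for any $x\in\B_\Omega$ and $t\in\R$,
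\[
x(t)=\lim_{n\to\infty}\sum_{k=-n+1}^nc_{k,n}(t)x(\lambda_k).
\]
If $t$ is not a sampling point, then both $|\Phi_n(t)|^{1/(2n)}$ and $\rho_n(t)^{1/(2n)}$ tend to $\tan(\Omega/4)$.
\end{corollary}

\section{Some numerical illustrations}\label{SecE}
The numbers below are values of the proved bounds; they do not come from simulations. We take $\Omega=5\pi/12$, as in the experiments of \cite{D1}. Then $\tan^2(\Omega/4)\approx0.1152$, whereas $e^{-(\pi-\Omega)}\approx0.160$. Corollary \ref{cor1}(i) gives the following, for all $t\in[0,1]$ and all signals with $\|x\|\le1$.
\begin{itemize}
\item With $10$ samples, the error is below $4.1\cdot10^{-5}$.
\item With $16$ samples, the error is below $6.3\cdot10^{-8}$.
\item With $24$ samples, the error is below $1.1\cdot10^{-11}$.
\end{itemize}
For comparison, \cite{D1} reports an error of about $8.7\cdot10^{-11}$ for a cosine signal, with summation over $|k|\le10^5$.

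\section{Background: the function $\Phi$ and two quadrature rules}\label{SecB}
This section states the auxiliary results. Below, $C$ denotes constants independent of the variables $z$, $y$, $\sigma$ and $j$.

\subsection{Properties of $\Phi$}
The function $w$ maps $D$ conformally onto the right half-plane. Hence $\Phi$ is holomorphic in $D$, and its zeros are the $\lambda_k$, all simple. On $S$, the limits of $\Phi$ and $R$ from below are $\overline{\Phi(s)}=1/\Phi(s)$ and $-R(s)$, and $R(s)=-i\,{\rm sgn}(s-t_0)|R(s)|$. As $z\to\infty$ with $\pm\im z>0$, we have $R(z)=\mp i(z-t_0)+O(1/|z|)$ and $w(z)\to\pm i$. Therefore,
\begin{equation}\label{infty}
\log|\Phi(z)|-\Omega|\im z|\to0\quad\text{as }z\to\infty.
\end{equation}
Direct differentiation gives
\begin{equation}\label{logder}
R(z)\frac{\Phi'(z)}{\Phi(z)}=\sum_k\frac{R(\lambda_k)}{z-\lambda_k}-\Omega(z-t_0).
\end{equation}

\begin{lemma}\label{lemBal}
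The balanced interval exists, is unique, and depends smoothly on $\Omega$. The number $M$ is continuous and nondecreasing in $\Omega$. As $\Omega\to0$, we have $M\to0$, $a\to-\infty$ and $b\to+\infty$.
\end{lemma}

We call a continuous function $Y:[0,\infty)\to[0,\infty)$ \emph{admissible} if $Y(0)=0$ and, on $(0,\infty)$, the derivative $Y'$ is nonincreasing, bounded below by a positive constant, and logarithmically convex. For the balanced interval, put
\[
Y_+=\xi_+-b,\qquad Y_-=a-\xi_-,\qquad P(z)=\prod_k(z-\lambda_k),
\]
\[
Q(\sigma,z)=\frac{(z-\xi_+(\sigma))(z-\xi_-(\sigma))}{(t_0-\xi_+(\sigma))(t_0-\xi_-(\sigma))}.
\]

\begin{lemma}\label{lemPhase}
Let the interval be balanced, and let $M\le1$.
\begin{enumerate}
\item $|\Phi|\le1$ on $\R$, and $|\re\Phi(\xi_\pm(\sigma))|=|\cos\pi\sigma|$.
\item The functions $Y_\pm$ are admissible, and $Y_\pm(\sigma)=\pi\sigma/\Omega+O(1)$.
\item $Q(\sigma,z)=1+O(\sigma^{-2})$ as $\sigma\to\infty$, locally uniformly in $z$, and
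\[
\log|\Phi(z)|=C+\log|P(z)|+\int_0^\infty\log|Q(\sigma,z)|\,d\sigma,\qquad z\in\C.
\]
\end{enumerate}
\end{lemma}

\subsection{The midpoint and trapezoidal rules for logarithmic potentials}
For an admissible $Y$ and $z\in\C$, write $F(\sigma)=\log|Y(\sigma)-z|$ and define
\[
m_Y(z)=\sum_{j=0}^\infty\Bigl[F(j+\tfrac12)-\int_j^{j+1}F\,d\sigma\Bigr],\qquad
\tau_Y(z)=\sum_{j=0}^\infty\Bigl[\frac{F(j)+F(j+1)}2-\int_j^{j+1}F\,d\sigma\Bigr].
\]
The value $-\infty$ is allowed. We write $m_0,\tau_0$ when $Y(\sigma)=\sigma$, and $m_\pm,\tau_\pm$ when $Y=Y_\pm$.

\begin{lemma}\label{lemQ}
Let $Y$ be admissible.
\begin{enumerate}
\item Both series converge, and $|m_Y(z)|+|\tau_Y(z)|\le C|\im z|^{-1/2}$ for $z\notin\R$.
\item On $(-\infty,0]$, the function $m_Y$ is nonnegative and nondecreasing, and $\tau_Y$ is nonpositive and nonincreasing.
\item $m_Y(y)\le\log2$ for all $y\in\R$, and $\tau_Y(Y(\sigma))\ge\log|2\sin\pi\sigma|$ for $\sigma>0$.
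\item $\displaystyle\liminf_{y\uparrow0}\ |y|^{-1/2}e^{\tau_Y(y)}\ge e^{-1}\sqrt{2\pi/Y(1)}$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{SecP}
\subsection{Proofs of auxiliary results}
\emph{Proof of Lemma \ref{lemBal}.} Use the coordinates $t_0$ and $q=-ab$. Then $R(\lambda)^2=q+2t_0\lambda-\lambda^2$ and $r^2=q+t_0^2$. The intervals containing the sampling points form the open convex set where all $R(\lambda_k)^2$ are positive. On this set, the function
\begin{equation}\label{J}
J(t_0,q)=2\sum_kR(\lambda_k)-\Omega r^2
\end{equation}
has a negative definite Hessian, and its critical points are exactly the solutions of (\ref{bal}). Since $J\le2Nr-\Omega r^2$ and $|t_0-\lambda_1|\le r$, it attains its maximum on the closure of the set. At boundary points $\partial J/\partial q=+\infty$, so the maximum is interior. This gives existence and uniqueness. Smoothness, and hence continuity of $M$, follows from the implicit function theorem.

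Equations (\ref{bal}) are equivalent to $\sum_kw(\lambda_k)=\sum_k1/w(\lambda_k)=\Omega r$. For $t\in(a,b)$ other than a sampling point, and for $a$, $b$, $\Omega$ regarded as independent,
\[
\partial_b\log|\Phi(t)|=\frac{w(t)}{2r}\Bigl(\Omega r-\sum_kw(\lambda_k)\Bigr),\qquad
\partial_a\log|\Phi(t)|=-\frac1{2r\,w(t)}\Bigl(\Omega r-\sum_k\frac1{w(\lambda_k)}\Bigr).
\]
Both vanish for the balanced interval. Thus the total derivative of $\log|\Phi(t)|$ in $\Omega$ is $R(t)>0$, and $M$ is nondecreasing.

By (\ref{bal}), $r\ge1/\Omega$ and $t_0\in[\lambda_1,\lambda_N]$. So, as $\Omega\to0$, the interval exhausts $\R$, while $w\to1$ and $\Omega R\to N$ uniformly on $[\lambda_1,\lambda_N]$. Hence $M\to0$. $\Box$

\medskip
\emph{Proof of Lemma \ref{lemPhase}.} We have $R(\lambda)^2-R(z)^2=(z-\lambda)\bigl((z-t_0)+(\lambda-t_0)\bigr)$. Together with (\ref{bal}), this turns (\ref{logder}) into
\begin{equation}\label{logder2}
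\frac{\Phi'(z)}{\Phi(z)}=R(z)\sum_k\frac1{R(\lambda_k)(z-\lambda_k)}.
\end{equation}
So $|\Phi|$ increases on $(\lambda_N,b)$ and decreases on $(a,\lambda_1)$. Since $|\Phi|=1$ on $S$ and $M\le1$, we get $|\Phi|\le1$ on $\R$. On $S$, formula (\ref{logder2}) gives $\Phi'/\Phi=-iv$. Since $\Phi(b)=1$ and $\Phi(a)=(-1)^N$, statement (i) follows.

The function $\log|\Phi(z)|-\Omega\im z$ is harmonic in the upper half-plane. It tends to zero at infinity by (\ref{infty}), and it is continuous up to $\R$ except for logarithmic singularities at the $\lambda_k$. Hence it is the Poisson integral of its boundary values, which vanish on $S$. Its normal derivative at an interior point $s$ of $S$ is $v(s)-\Omega$. Therefore,
\[
v(s)=\Omega-\frac1\pi\int_a^b\frac{\bigl|\log|\Phi(u)|\bigr|}{(s-u)^2}\,du.
\]
It follows that on $(b,\infty)$ the positive function $v$ is increasing and concave, and $v(s)=\Omega-O(s^{-2})$. Then $Y_+'=\pi/v(b+Y_+)$ is decreasing and exceeds $\pi/\Omega$. In particular, $Y_+$ is concave. Hence $v(b+Y_+)$ is concave, so is its logarithm, and $\log Y_+'$ is convex. Integration of $v=\Omega-O(s^{-2})$ gives the asymptotics of $Y_+$. The same arguments apply to $Y_-$. This proves (ii).

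By (ii), $\xi_+(\sigma)+\xi_-(\sigma)$ is bounded, which gives the estimate for $Q$. The function $G=\Phi'/\Phi-P'/P$ is holomorphic in $D$. By (\ref{logder2}), it is bounded, its jump across $S$ is $-2iv$, and $G(z)\to\mp i\Omega$ as $z\to\infty$ with $\pm\im z>0$. Apply the Cauchy formula in $D\cap\{|z|<T\}$. The contributions of the two half-circles cancel in the limit, so
\[
G(z)=\lim_{T\to\infty}\frac1\pi\int_{S\cap[-T,T]}\frac{v(s)\,ds}{z-s}
=\int_0^\infty\Bigl(\frac1{z-\xi_+(\sigma)}+\frac1{z-\xi_-(\sigma)}\Bigr)d\sigma.
\]
The last equality again uses that $\xi_++\xi_-$ is bounded. Integration in $z$ gives (iii) in $D$. It extends to $S$ by continuity, since the density $v$ is bounded. $\Box$

\medskip
\emph{Proof of Lemma \ref{lemQ}.} (i) Let $\beta$ be the $1$-periodic function equal to $\sigma$ on $(-\frac12,\frac12)$ in the case of $m_Y$, and to $\sigma-\frac12$ on $(0,1)$ in the case of $\tau_Y$. Integration by parts shows that the $j$th term of the series is
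\[
\re\int_{Y(j)}^{Y(j+1)}\frac{\beta(Y^{-1}(y))}{y-z}\,dy,\qquad\text{provided }z\notin[Y(j),Y(j+1)].
\]
Extend the numerator by zero to $y<0$, and let $B$ be its primitive with $B(\re z)=0$. Since $\beta$ has mean zero and $Y'$ is positive and nonincreasing, the integrals of $\beta Y'$ over intervals are uniformly bounded. So $B$ is bounded, and the series converges. Moreover, $|B(y)|\le C\min(1,|y-\re z|)\le C|y-\re z|^{1/2}$. For nonreal $z$, the sum equals $\re\int_\R B(y)(y-z)^{-2}dy$, and the estimate follows.

(ii) For a concave function, the midpoint value is at least the mean over a cell, and the trapezoidal value is at most this mean. For $y<0$, both $\log(Y(\sigma)-y)$ and its $y$-derivative $-1/(Y(\sigma)-y)$ are concave in $\sigma$. This proves (ii) term by term, the point $y=0$ being a monotone limit.

(iii) The Euler products for the sine and cosine, together with the Stirling formula, give, for real $\sigma$,
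\begin{equation}\label{Euler}
m_0(\sigma)+m_0(-\sigma)=\log|2\cos\pi\sigma|,\qquad \tau_0(\sigma)+\tau_0(-\sigma)=\log|2\sin\pi\sigma|.
\end{equation}
For $\sigma_0\ge0$, we have
\begin{equation}\label{split}
\log|Y(\sigma)-Y(\sigma_0)|=\log|\sigma-\sigma_0|+\log\int_0^1Y'(\sigma_0+u(\sigma-\sigma_0))\,du.
\end{equation}
An integral of logarithmically convex functions is logarithmically convex, by the H\"older inequality. So the last term is convex in $\sigma>0$. It follows that $m_Y(Y(\sigma_0))\le m_0(\sigma_0)$, and that $\tau_Y(Y(\sigma_0))\ge\tau_0(\sigma_0)$ if $\sigma_0>0$. By (\ref{Euler}) and (ii),
\[
m_0(\sigma_0)\le\log|2\cos\pi\sigma_0|,\qquad \tau_0(\sigma_0)\ge\log|2\sin\pi\sigma_0|.
\]
For $y<0$, we use $m_Y(y)\le m_Y(0)$.

(iv) For $y<0$, the term of $\tau_Y(y)$ with $j=0$ is at least $\frac12\log|y|-\frac12\log(Y(1)-y)$. The other terms are at least their values at $y=0$. By (\ref{split}) with $\sigma_0=0$, these values are at least the corresponding ones for $Y(\sigma)=\sigma$. The sum of the latter over $j\ge1$ is $\frac12\log2\pi-1$, by the Stirling formula. $\Box$

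\subsection{Proof of Theorem \ref{ThM}}
\emph{Proof of (i).} We may assume that $t$ is not a sampling point. Apply the residue theorem in $D$ to
\[
\frac{x(z)}{\Phi(z)}\,\frac{R(t)}{(z-t)R(z)}.
\]
By (\ref{infty}), this function is $O(|z|^{-2})$ at infinity. Its singularities at $a$ and $b$ are integrable. Its residues are $x(t)/\Phi(t)$ at $t$ and $-c_k(t)x(\lambda_k)/\Phi(t)$ at $\lambda_k$. Its jump across $S$ is $2\pi i\,x(s)\re\Phi(s)\,h_t(s)$. This gives (\ref{main}). The same computation with $x/\Phi$ replaced by $1$ shows that $\int_Sh_t\,ds=1$, which gives the bound. $\Box$

\medskip
From now on in this subsection, the interval is balanced. If $M\le1$, then Lemma \ref{lemPhase}(iii) allows us to define the entire functions
\[
f(z)=C_1P(z)\prod_{j=0}^\infty Q(j+\tfrac12,z),\qquad \Psi(z)=C_2P(z)\prod_{j=0}^\infty Q(j,z).
\]
The same lemma shows that, with suitable constants $C_1,C_2>0$,
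\begin{align}
\log|f(z)|&=\log|\Phi(z)|+m_+(z-b)+m_-(a-z),\label{f}\\
\log|\Psi(z)|&=\log|\Phi(z)|+\log|R(z)|+\tau_+(z-b)+\tau_-(a-z).\label{Psi}
\end{align}
The term $\log|R|$ appears because the trapezoidal rule gives weight $1/2$ to $j=0$.

\medskip
\emph{Proof of (ii) and (iv).} Let $M\le1$. The upper bound in (ii) follows from (i) for $t\in(a,b)$, and from the choice $A=0$ for $t\in S$.

By (\ref{infty}), (\ref{f}) and Lemma \ref{lemQ}(i),
$\log|f(z)|\le\Omega|\im z|+C+C|\im z|^{-1/2}$. The last term has bounded means over unit discs. Since $\log|f|$ is subharmonic, $\log|f(z)|\le\Omega|\im z|+C$. Thus $f\in\B_\Omega$. The signals $\pm f/\|f\|$ have the same zero samples, so $\rho(t)\ge|f(t)|/\|f\|$.

Let $t\in[a,b]$. For real $s\ge t$, Lemmas \ref{lemPhase}(i) and \ref{lemQ}(ii),(iii) give
\[
|\Phi(s)|\le1,\qquad m_+(s-b)\le\log2\le\log2+m_+(t-b),\qquad m_-(a-s)\le m_-(a-t).
\]
Symmetric bounds hold for $s\le t$. By (\ref{f}),
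\[
\|f\|\le2e^{m_+(t-b)+m_-(a-t)},\qquad |f(t)|=|\Phi(t)|\,e^{m_+(t-b)+m_-(a-t)}.
\]
This proves (ii) on $[a,b]$.

Clearly, $\rho(t)$ is nondecreasing in $\Omega$. If $t\notin[a,b]$, then Lemma \ref{lemBal} gives a smaller bandwidth for which $t$ is an endpoint of the balanced interval and still $M\le1$. Hence $\rho(t)\ge1/2$, which completes the proof of (ii). If $M>1$, the same lemma gives a smaller bandwidth with $M=1$. Applying (ii) for that bandwidth, at a point where the maximum is attained, we get (iv). $\Box$

\medskip
\emph{Proof of (iii).} We may assume that $t$ is not a sampling point. Put
\[
p_\pm(\sigma)=h_t(\xi_\pm(\sigma))Y_\pm'(\sigma),\qquad
\e_+=\sqrt{\frac{Y_+(1)}{b-t}},\qquad \e_-=\sqrt{\frac{Y_-(1)}{t-a}}.
\]
Each $p_\pm$ is a product of two positive decreasing functions, and $\int_0^\infty(p_++p_-)\,d\sigma=\int_Sh_t\,ds=1$. Therefore,
\begin{equation}\label{psum}
\sum_{j\ge1}\bigl(p_+(j)+p_-(j)\bigr)\le1.
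\end{equation}

\emph{Step 1: $\e_\pm\le\pi\nu^{-1/3}$.} Let $d=b-t$ and $d_k=b-\lambda_k$. For $y>0$,
\[
v(b+y)\ge\sum_k\frac{\sqrt y}{\sqrt{d_k}\,(y+d_k)}\ge\frac{\nu\sqrt y}{\sqrt d\,(y+d)}.
\]
Integration over $0<y<Y_+(1)$ gives $\pi\ge2\nu(\e_+-\arctan\e_+)$. Since $\nu\ge1$, we get $\e_+<\pi$. The function $(\e-\arctan\e)/\e^3=\int_0^1u^2(1+\e^2u^2)^{-1}du$ is decreasing, and it exceeds $1/(2\pi^2)$ at $\e=\pi$. Hence $\nu\e_+^3\le\pi^3$. The case of $\e_-$ is symmetric.

\emph{Step 2: proof of (\ref{e1}).} Since $R(t)^2\le(b-a)d$, we have $h_t(b+y)\le1/(\pi\sqrt{yd})$. Thus $\int_0^1p_+\,d\sigma\le2\e_+/\pi$, and similarly for $p_-$. By Lemma \ref{lemPhase}(i),
\[
\int_S|\re\Phi|\,h_t\,ds=\int_0^\infty|\cos\pi\sigma|(p_++p_-)\,d\sigma
\le\frac2\pi(\e_++\e_-)+\frac2\pi\sum_{j\ge1}\bigl(p_+(j)+p_-(j)\bigr).
\]
Now (\ref{e1}) follows from (\ref{main}), (\ref{psum}) and Step 1.

\emph{Step 3: lower bounds for $\Psi'$.} Let $K=e^{\tau_-(a-t)}$. By Lemma \ref{lemQ}(ii), $e^{\tau_-(a-s)}\ge K$ for $s\ge t$, and $|\Psi(t)|\le K|\Phi(t)|R(t)$. By (\ref{Psi}) and Lemma \ref{lemQ}(iii),(iv),
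\begin{equation}\label{Psider}
|\Psi'(\xi_+(j))|\ge\frac{2\pi K\,|R(\xi_+(j))|}{Y_+'(j)}\quad(j\ge1),\qquad
|\Psi'(b)|\ge\frac Ke\sqrt{\frac{2\pi(b-a)}{Y_+(1)}}.
\end{equation}
For a zero $\zeta$ of $\Psi$, put $\ell_\zeta=\Psi(t)/(\Psi'(\zeta)(t-\zeta))$. Then $\ell_{\lambda_k}=c_k^*(t)$. From (\ref{Psider}) and its analog on the left half-line,
\begin{equation}\label{ell}
|\ell_{\xi_\pm(j)}|\le\tfrac12|\Phi(t)|\,p_\pm(j)\quad(j\ge1),\qquad
|\ell_{\xi_\pm(0)}|\le\frac e{\sqrt{2\pi}}\,|\Phi(t)|\,\e_\pm.
\end{equation}

\emph{Step 4: the Lagrange expansion.} The zeros of $\Psi$ are real, simple and uniformly separated. By (\ref{Psider}) and its analog, $1/|\Psi'(\zeta)|\le C/(1+|\zeta|)$. Hence
\[
H(z)=\frac{x(z)}{\Psi(z)}-\sum_\zeta\frac{x(\zeta)}{\Psi'(\zeta)(z-\zeta)}
\]
is entire. Let $y=|\im z|>0$, and let $|z|$ be large. By (\ref{infty}), (\ref{Psi}) and Lemma \ref{lemQ}(i), the first term is at most $C|z|^{-1}\exp(Cy^{-1/2})$ in modulus. By the Cauchy--Schwarz inequality, the sum is at most $C(y^{-1}+y^{-1/2})$. So $\log|H(z)|\le C+Cy^{-1/2}$. Averaging over unit discs shows that $H$ is bounded. It tends to zero along the imaginary axis, so $H=0$. Thus
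\[
x(t)-\sum_kc_k^*(t)x(\lambda_k)=\sum_{j\ge0}\sum_\pm\ell_{\xi_\pm(j)}\,x(\xi_\pm(j)).
\]
By (\ref{psum}), (\ref{ell}) and Step 1, the modulus of the right-hand side is at most $(\frac12+e\sqrt{2\pi}\,\nu^{-1/3})|\Phi(t)|\,\|x\|$. Since $e\sqrt{2\pi}<7$, this completes the proof of Theorem \ref{ThM}. $\Box$

\subsection{Proofs of the corollaries}
For any interval containing the sampling points and any $u\in(a,b)$, the definition of $\Phi$ can be rewritten as
\begin{equation}\label{psi}
\log|\Phi(u)|=\log|P(u)|+\Omega R(u)-\sum_k\psi(u,\lambda_k),
\end{equation}
where
\[
\psi(u,s)=\log\frac{\chi_u(s)^2}{b-a},\qquad \chi_u(s)=\sqrt{(u-a)(b-s)}+\sqrt{(b-u)(s-a)}.
\]
The kernel $\psi$ is smooth and symmetric on $(a,b)^2$, and $(s-u)\,\partial_s\psi=1-R(u)/R(s)$.

\medskip
\emph{Equally spaced points.} Let $\gamma=\Omega/2<\pi/2$ and $n=N/2$. Shift the time so that the sampling points $u_k$ are the midpoints of the $N$ unit cells of $[-n,n]$. First take the interval $(-r_0,r_0)$, where $r_0=n/\sin\gamma$. Then $\int_{-n}^nds/R(s)=\Omega$ and $\psi(u,s)=\log\bigl((r_0^2-us+R(u)R(s))/r_0\bigr)$. Put
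\[
W(u)=\Omega R(u)-\int_{-n}^n\psi(u,s)\,ds,\qquad V(u)=W(u)+\int_{-n}^n\log|u-s|\,ds.
\]
Integration by parts and then differentiation give
\begin{equation}\label{W}
W(u)=2n-(n-u)\psi(u,n)-(n+u)\psi(u,-n),\qquad W'(u)=\psi(u,n)-\psi(u,-n).
\end{equation}
Consequently, $V$ is even,
\begin{equation}\label{V0}
V(0)=N\log\tan\frac\Omega4,\qquad V(\pm n)=N\log\sin\gamma,
\end{equation}
and, for $|u|<n$,
\begin{equation}\label{V2}
V''(u)=\frac{R(n)}{R(u)}\,\frac{2n}{n^2-u^2}\ge\frac{2\cos\gamma}n.
\end{equation}
By (\ref{Euler}) and (\ref{psi}), for $|u|\le n$,
\begin{equation}\label{dec}
\log|\Phi(u)|=V(u)+\log|2\cos\pi(u+n)|-m_0(u-n)-m_0(-u-n)-\mu(u),
\end{equation}
where $\mu(u)=\sum_k\psi(u,u_k)-\int_{-n}^n\psi(u,s)\,ds$. Each of the two values of $m_0$ lies between $0$ and $m_0(0)=\frac12\log2$.

We claim that $0\le\mu\le2$. The function $\chi_u$ is positive and concave. So $L=\log\chi_u$ is concave, with $L'(-n+d)\le1/d$ and $-L'(n-d)\le1/d$ for $0<d\le\frac12$. The remainder formula for the midpoint rule gives
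\[
0\le\mu(u)=\int_{-n}^n{\rm dist}(s,n+\ZZ)^2\,(-L''(s))\,ds\le\int_{-n}^n\min(\tfrac12,n-|s|)^2(-L''(s))\,ds.
\]
After integration by parts, the last integral equals $\int_0^{1/2}2y\,(L'(-n+y)-L'(n-y))\,dy\le2$. Thus
\begin{equation}\label{two}
e^{V(u)-2}\le\frac{|\Phi(u)|}{|\cos\pi(u+n)|}\le2e^{V(u)},\qquad|u|\le n.
\end{equation}

\emph{Proof of Corollary \ref{cor1}(i),(ii).} Here $u=t-\frac12$, $u_k=k-\frac12$, and $|\cos\pi(u+n)|=\sin\pi t$. The function $|\Phi|$ is even in $u$. Pairing $\pm u_k$ in (\ref{logder}) shows that it decreases on $(0,\frac12)$. By (\ref{two}) and (\ref{V0}), it is at most $2\tan^{2n}(\Omega/4)$ for $|u|\le\frac12$. The first bound in (i) now follows from Theorem \ref{ThM}(i).

By (\ref{two}), $|\Phi'(u_k)|\ge\pi e^{V(u_k)-2}$. Hence
\[
|\tilde c_k(t)|\le2e^2\,|\sinc(t-k)|\,e^{V(u)-V(u_k)}.
\]
By (\ref{V2}), $V(u_k)-V(u)\ge(u_k^2-u^2)n^{-1}\cos\gamma\ge k(k-1)n^{-1}\cos\gamma$. Since $2e^2<15$ and $R(u)/R(u_k)\le1/\cos\gamma$, both bounds for the coefficients follow.

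If $x\in\B_\Omega\cap L_2(\R)$, then $x(z)e^{-\Omega|\im z|}\to0$ as $z\to\infty$, by the Paley--Wiener theorem and the Riemann--Lebesgue lemma. So, in the shifted time, the proof of Theorem \ref{ThM}(i) applies to $x(z)/(\Phi(z)(z-u))$. It shows that the error in (ii) is at most
\[
\frac{|\Phi(u)|}\pi\int_S\frac{|x(s)|}{|s-u|}\,ds\le\frac{|\Phi(u)|}\pi\Bigl(\frac{2r_0}{r_0^2-u^2}\Bigr)^{1/2}\|x\|_{L_2(\R)}.
\]
Here $2r_0/(r_0^2-u^2)\le8/(3r_0)\le16\tan(\Omega/4)/(3n)$. Since $8/(\pi\sqrt3)<3/2$, this proves (ii). $\Box$

\medskip
\emph{Proof of Corollaries \ref{cor1}(iii) and \ref{cor2}.} By uniqueness, the balanced interval is symmetric, and its half-length $r$ solves $\sum_k(r^2-u_k^2)^{-1/2}=\Omega$. This sum is decreasing in $r$. It equals $2\arcsin(n/r)+O(n^{-2})$ for $r/n$ near $1/\sin\gamma$. Hence $r=r_0+O(1/n)$.

Fix $\kappa\in(\sin\gamma,1)$, and let $|u|\le\kappa r_0$ and $|s|\le n$. Then $\partial_rR(u)=O(1)$, $\partial_r\psi(u,s)=O(1/n)$ and $\partial_s^2\psi(u,s)=O(n^{-2})$. So replacing $r_0$ by $r$ changes (\ref{psi}) by $O(1/n)$, and $\mu(u)=O(1/n)$. For the balanced interval, this gives
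\begin{equation}\label{asym}
\log|\Phi(u)|=\log|P(u)|+W(u)+O(1/n),\qquad|u|\le\kappa r_0.
\end{equation}
Also, (\ref{dec}) remains valid with $\mu(u)$ replaced by $O(1/n)$. By (\ref{V0}) and the convexity of $V$, we get $M\le(2+o(1))\sin^N\gamma<1$ for large $N$. For $|u|\le\kappa r_0$, all terms in the definition of $\nu$ are bounded below by a positive constant. Hence (\ref{sharp}) gives $\rho=\frac12|\Phi|(1+O(N^{-1/3}))$ in this range.

For $|u|\le\frac12$, we have $V(u)=V(0)+O(1/n)$ and $m_0(\pm u-n)=O(1/n)$. Corollary \ref{cor1}(iii) follows from (\ref{dec}) and (\ref{V0}).

In Corollary \ref{cor2}, $u=n+t-\frac12$ and $|P(u)|=\Gamma(N+t)/\Gamma(t)$. By (\ref{W}),
\[
W(n)=N+N\log\frac{\sin\gamma}N,\qquad W'(n)=2\log\cos\gamma,
\]
and $W''=O(1/n)$ for $|u|\le\kappa r_0$. By (\ref{asym}) and the Stirling formula,
\[
|\Phi(u)|=\frac{\sqrt{2\pi}}{\Gamma(t)}\,(N\cos^2\gamma)^{t-1/2}\sin^N\gamma\,\bigl(1+O(1/N)\bigr).\qquad\Box
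\]

\emph{Proof of Corollary \ref{cor3}.} Put $y_k=\lambda_k/n$. Then $\max_{-n<k\le n}|y_k-k/n|\to0$. The balanced interval, scaled by $1/n$, maximizes the concave function $\frac2n\sum_kR(y_k)-\Omega r^2$; see (\ref{J}). Near the interval $I=(-1/\sin\gamma,1/\sin\gamma)$, these functions converge uniformly to $2\int_{-1}^1R(s)\,ds-\Omega r^2$. The limit is strictly concave and has a critical point at $I$. So the scaled balanced intervals converge to $I$.

Let $W_1$ and $V_1$ be the functions $W$ and $V$ for $n=1$. By (\ref{psi}), uniformly for $y$ in a neighbourhood of $[-1,1]$,
\[
\frac1n\log|\Phi_n(ny)|=\frac1n\sum_k\log|y-y_k|+W_1(y)+o(1).
\]
Bound $\log|\cdot|$ from above by the continuous function $\log\max(|\cdot|,\e)$, and let first $n\to\infty$ and then $\e\to0$. This gives
\[
\limsup_{n\to\infty}\frac1n\log M\le\max_{[-1,1]}V_1=2\log\sin\gamma<0.
\]
Thus $M\le1$ for large $n$.

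If $t$ is a sampling point, the formula is exact for large $n$. Otherwise, $\log(|t-\lambda_k|/|k-\frac12|)$ is finite and tends to zero as $|k|\to\infty$. Therefore, $\frac1n\sum_k\log|t/n-y_k|\to\int_{-1}^1\log|s|\,ds$, and
\[
\frac1n\log|\Phi_n(t)|\to V_1(0)=2\log\tan(\Omega/4).
\]
It remains to apply Theorem \ref{ThM}(i),(ii). $\Box$

\section*{Concluding remarks}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\begin{enumerate}
\item Both constants in Theorem \ref{ThM}(ii) are best possible. For the constant $1/2$, this follows from (\ref{sharp}) and the integer samples of Corollary \ref{cor1}. For the constant $1$, take $N=1$, $\lambda_1=0$, $t=\pi/(2\Omega)$ and $x(s)=\sin\Omega s$.
\item Our coefficients depend on the number of samples, unlike those of \cite{D1}. A fixed series cannot have exponentially decaying coefficients. Otherwise, the identity $e^{i\omega t}=\sum_ka_k(t)e^{i\omega k}$ would extend analytically from $[-\Omega,\Omega]$ to all real $\omega$, which forces $t\in\ZZ$.
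\item For fixed $\Omega$, Corollary \ref{cor1}(i) gives $\sum_k|c_k(t)|=O(\log n)$ and $\sum_k|c_k(t)|^2=O(1)$. So the amplification of bounded noise grows at most logarithmically, while in \cite{D1} it stays bounded. No such stability is claimed for prediction or for irregular samples.
\item If $M>1$, formula (\ref{main}) remains valid, but Theorem \ref{ThM} gives no pointwise lower bound that matches it. Sampling sets with long gaps will probably require a domain with several slits. The sharp order of the correction term in (\ref{sharp}) is also left open.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.
\bibitem{CZ} L. Chen and H. Zhang, Optimal sampling windows for bandlimited signals, arXiv:2612.42139.
\bibitem{D1} N. Dokuchaev, Sampling Theorem and interpolation formula for non-vanishing signals, arXiv:2405.10007.
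\bibitem{D2} N. Dokuchaev, Sampling Theorem and explicit interpolation formula for non-decaying unbounded signals, arXiv:2410.03667.
\bibitem{HZ} W. Huang and H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461.
\bibitem{JCC} H. Jiang, X. Chen and L. Chen, Sinh regularized Lagrangian nonuniform sampling series, arXiv:2601.17685.
\bibitem{KPT} M. Kircheis, D. Potts and M. Tasche, On regularized Shannon sampling formulas with localized sampling, \emph{Sampl. Theory Signal Process. Data Anal.} 20 (2022), Paper 20.
\bibitem{Knab} J. J. Knab, Interpolation of band-limited functions using the approximate prolate series, \emph{IEEE Trans. Inform. Theory} 25 (1979), 717--720.
\bibitem{Landau} H. J. Landau, Extrapolating a band-limited function from its samples taken in a finite interval, \emph{IEEE Trans. Inform. Theory} 32 (1986), 464--470.
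\bibitem{LS} D. S. Lubinsky and E. B. Saff, \emph{Strong Asymptotics for Extremal Polynomials Associated with Weights on $\R$}, Lecture Notes in Math. 1305, Springer, 1988.
\bibitem{MS} H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live?, \emph{Constr. Approx.} 1 (1985), 71--91.
\bibitem{MXZ} C. A. Micchelli, Y. Xu and H. Zhang, Optimal learning of bandlimited functions from localized sampling, \emph{J. Complexity} 25 (2009), 85--114.
\bibitem{Osip} K. Yu. Osipenko, Best approximation of analytic functions from information about their values at a finite number of points, \emph{Math. Notes} 19 (1976), 17--23.
\bibitem{Rakh} E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, \emph{Ann. of Math.} 165 (2007), 55--88.
\bibitem{Selva} J. Selva, Functionally weighted Lagrange interpolation of band-limited signals from nonuniform samples, \emph{IEEE Trans. Signal Process.} 57 (2009), 168--181.
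\bibitem{Totik} V. Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569, Springer, 1994.
\end{thebibliography}

\end{document}
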